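\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{observation}[definition]{Observation}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\tl}{\mathrm{l.n.}}
\newcommand{\tm}{\mathrm{m.c.}}
\newcommand{\td}{\mathrm{deg}}
\newcommand{\LN}{\succeq_{\tl}}
\newcommand{\MC}{\succeq_{\tm}}
\newcommand{\DG}{\succeq_{\td}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BIN}{\mathrm{BIN}}
\newcommand{\BISO}{\mathrm{BISO}}

\begin{document}

\title{How many coefficients determine\\ the partial orders of BISO channels?}
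\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial orders compare noisy channels through infinitely many inequalities, and one would like to replace these by a few coefficients. Hirche and Shaya showed that binary input symmetric output (BISO) channels with at most three outputs are totally ordered by the less noisy order at fixed KL contraction coefficient, and by degradability at fixed Dobrushin coefficient. We determine how far comparison by coefficients can be taken. A coefficient may be any function that is monotone in the order, and a channel is declared better than another if none of its coefficients is smaller. We treat the two classes above and the more capable order at fixed capacity, excluding useless and noiseless channels. First, two explicit coefficients decide each order for four outputs, while no finite number does for five. Second, from five outputs on, the largest violation missed by the best $m$ coefficients is $\Theta(m^{-4})$ in secrecy capacity for the less noisy order, and $\Theta(m^{-2})$ in guessing probability and mutual information, respectively, for the other two. For degradability on all binary input channels this error is exactly $(m+\sqrt2)^{-2}$, whereas $m$ $f$-divergences only reach order $1/m$.
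\end{abstract}

\section{Introduction}

A channel partial order certifies that one channel is at least as good as another for a whole family of tasks. The standard examples are degradability~\cite{blackwell} and the less noisy and more capable orders~\cite{km}. Their usual criteria consist of a continuum of inequalities~\cite{blackwell,vandijk,mp}. A capacity or a contraction coefficient, in contrast, is a single number attached to a single channel. It is therefore useful to know when a few such numbers settle a comparison.

For binary input symmetric output (BISO) channels, Geng et al.~\cite{geng} proved that the binary erasure channel (BEC) and the binary symmetric channel (BSC) are the most and the least capable channels of a given capacity. Hirche and Shaya~\cite{hs} obtained the corresponding statements for the less noisy order at a given KL contraction coefficient and for degradability at a given Dobrushin coefficient. See also~\cite[Lemma 2]{rp}, and~\cite{renyi} for R\'enyi orders. They further showed that, inside their two classes, channels with at most three outputs are always comparable, and they gave incomparable pairs with four outputs. Thus one further number decides the order for three outputs, but not for four. This leaves open whether a longer list of coefficients would do.

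The least length of such a list is a real-valued version of the order dimension of Dushnik and Miller~\cite{dm}. Their ``standard examples'' are the classical obstruction to small dimension, and they are known to occur in geometric orders such as containment of discs, see e.g.~\cite{meyer}. In resource theories, finite complete families of monotones have been ruled out in several settings and under various side conditions~\cite{gour,datta}, including for thermo-majorization~\cite{hack}, which is closely related to degradability. Those results are qualitative. We know of no earlier work that finds the output size at which finite lists fail for the above classes, or the error of the best list of a given length.

This work does both, for all three orders and every class other than the useless and the noiseless one. Two coefficients suffice for four outputs (Theorem~\ref{th:four}). For five or more outputs, any $m$ monotone coefficients accept some pair that violates the order. For the best list, the worst such violation has size $\Theta(m^{-4})$ for the less noisy order and $\Theta(m^{-2})$ for the other two (Theorem~\ref{th:five}), in the units of~\eqref{eq:dl}--\eqref{eq:dd} below. The lower bounds assume nothing about the coefficients beyond monotonicity, and the upper bounds hold for all binary input channels. When no class is fixed, we find the optimal error for degradability exactly (Theorem~\ref{th:exact}). It equals
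\begin{align}
\frac{1}{(m+\sqrt2)^2}\qquad\text{and}\qquad\frac{1}{(2m+\sqrt2)^2}
\end{align}
for binary input channels and for BISO channels, respectively.

\section{Preliminaries}\label{sec:pre}

All channels have input alphabet $\{0,1\}$ and finitely many outputs, and logarithms are natural. We write $\BIN$ for the set of these channels. The subset $\BISO$ consists of those with outputs $\pm1,\dots,\pm l$, and possibly $0$, such that $W(y|0)=W(-y|1)$. Any $W\in\BIN$ can be written as
\begin{align}
W(y|0)=q_y(1+\theta_y),\qquad W(y|1)=q_y(1-\theta_y).
\end{align}
Let $\Theta$ equal $\theta_y$ with probability $q_y$, so that $|\Theta|\le1$ and $\E\Theta=0$. The input has \emph{bias} $s$ if $P_X(0)=\frac{1+s}2$. We denote the resulting mutual information by $I_W(s)$ and put
\begin{align}
J_W(s)&=-I_W''(s)=\E\frac{\Theta^2}{1+s\Theta}, && |s|<1,\\
\Lambda_W(s)&=\E|s+\Theta|, && s\in\R.
\end{align}
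At bias $s$, the optimal probability of guessing $X$ from $Y$ is $\frac12(1+\Lambda_W(s))$.

For channels $W,V$ with outputs $Y,Y'$, define
\begin{align}
\delta_\tl(W,V)&=\sup_{P_{UX}}\,\bigl[I(U:Y')-I(U:Y)\bigr],\label{eq:dl}\\
\delta_\tm(W,V)&=\max_{|s|\le1}\,\bigl[I_V(s)-I_W(s)\bigr],\\
\delta_\td(W,V)&=\tfrac12\max_{|s|\le1}\,\bigl[\Lambda_V(s)-\Lambda_W(s)\bigr],\label{eq:dd}
\end{align}
where $U$ is finite and $U-X-(Y,Y')$. These quantities are non-negative. They vanish exactly when $W$ is \emph{less noisy} than $V$ ($W\LN V$), \emph{more capable} than $V$ ($W\MC V$), and \emph{degradable} into $V$ ($W\DG V$), respectively. The first two statements are the definitions, and the third is Blackwell's theorem for two hypotheses~\cite{blackwell}. All three are established measures of violation: $\delta_\tl$ is a secrecy capacity~\cite{ck}, $\delta_\tm$ is the advantage studied in~\cite{kh}, and $\delta_\td$ is Le Cam's deficiency in total variation~\cite{torgersen}.

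\begin{definition}
Fix one of the orders $\succeq_\star$ and a set $\cF$ of channels. A \emph{coefficient} is any $f:\cF\to[-\infty,\infty]$ such that $W\succeq_\star V$ implies $f(W)\ge f(V)$. Coefficients $f_1,\dots,f_m$ \emph{accept} $(W,V)\in\cF^2$ if $f_k(W)\ge f_k(V)$ for all $k$. They \emph{decide} the order if every accepted pair satisfies $W\succeq_\star V$. The optimal error of $m$ coefficients is
\begin{align}
\varepsilon^\star_m(\cF)=\inf_{f_1,\dots,f_m}\ \sup_{(W,V)\ \mathrm{accepted}}\delta_\star(W,V).
\end{align}
\end{definition}

If an order is equivalent to a list of inequalities $f_k(W)\ge f_k(V)$, then each $f_k$ is automatically a coefficient. Note also that $\varepsilon_m^\star(\cF)$ can only grow with $\cF$. We collect some standard facts next.

\begin{observation}\label{ob:basic}
Let $W,V\in\BIN$.
\begin{enumerate}
\item We have $J_W(s)\le(1-s^2)^{-1}$ and $0\le J_W''(s)\le2(1-|s|)^{-3}$.
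\item Let $S$ be the bias of $X$ given $U$, and let $\tau(s)=\E(S-s)_+-(\E S-s)_+$. Then
\begin{align}\label{eq:tent}
I(U:Y)=I_W(\E S)-\E I_W(S)=\int_{-1}^1\tau J_W .
\end{align}
In particular, $W\LN V$ if and only if $J_W\ge J_V$.
\item Every convex function with finitely many affine pieces that equals $|s|$ for $|s|\ge1$ is the function $\Lambda$ of a channel with one output per kink. If it is even, the channel is BISO.
\end{enumerate}
\end{observation}
\begin{proof}
For 1), use $(1-s^2)J_W(s)=1-\E\frac{1-\Theta^2}{1+s\Theta}$ and $J_W''(s)=2\E\frac{\Theta^4}{(1+s\Theta)^3}$. Equation~\eqref{eq:tent} is the chain rule followed by Taylor's formula. The function $\tau$ is non-negative, $1$-Lipschitz and zero at $\pm1$, so $\tau J_W\le1$ and the formula extends to $S=\pm1$ by continuity. If $S$ takes two values $a<b$, then $\tau$ is a tent on $[a,b]$ with its peak at $\E S$. Narrow tents give the criterion, which is that of~\cite{vandijk}. For 3), let $\Pr[\Theta=-s]$ be half the jump of the slope at $s$. The given function minus $\E|s+\Theta|$ is then affine. It equals $-\E\Theta$ for $s\ge1$ and $\E\Theta$ for $s\le-1$, so it vanishes and $\E\Theta=0$.
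\end{proof}

For a BISO channel, $\Theta$ is symmetric. Throughout, we put
\begin{align}
t=s^2,\qquad \mu_k=\E\Theta^{2k},\qquad \beta_k=\frac1{2k(2k-1)}.
\end{align}
Then $\Lambda_W(s)=\E\max\{|s|,|\Theta|\}$ and
\begin{align}\label{eq:series}
J_W=\sum_{k\ge1}\mu_kt^{k-1},\qquad I_W=\sum_{k\ge1}\beta_k\mu_k(1-t^k).
\end{align}
The KL contraction coefficient is $\eta_{KL}=\mu_1$~\cite[Lemma II.2]{hs}, the Dobrushin coefficient is $\eta_{TV}=\E|\Theta|=\Lambda_W(0)$, and the capacity is $C=\sum_k\beta_k\mu_k$. The $\chi^2$ and KL divergences between $W(\cdot|0)$ and $W(\cdot|1)$ are
\begin{align}
\chi^2(W)=4\sum_{k\ge1}\mu_k,\qquad D(W)=4\sum_{k\ge1}k\beta_k\mu_k.
\end{align}
Each is infinite exactly when $|\Theta|$ has an atom at $1$. We denote the smallest and the largest atom of $|\Theta|$ by $\theta_{\min}$ and $\theta_{\max}$.

Following~\cite{hs}, let $C_\eta^n$, $C_\alpha^n$ and $C_C^n$ be the classes of BISO channels with at most $n$ outputs and with $\eta_{KL}=c$, $\eta_{TV}=c$ and $C=c$, respectively. We always take $c$ \emph{non-trivial}, meaning $0<c<1$ in the first two cases and $0<c<\log2$ in the third. With four outputs, $\Theta^2$ can have any law with at most two atoms. With five outputs, it can have a further atom at $0$.

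We need three tools. The first is the standard example argument of~\cite{dm}.

\begin{lemma}\label{lem:std}
Let $W_0,\dots,W_m,V_0,\dots,V_m\in\cF$ satisfy $W_i\succeq_\star V_j$ whenever $i\ne j$. Then any $m$ coefficients accept $(W_i,V_i)$ for some $i$.
\end{lemma}
\begin{proof}
If one coefficient $f$ rejected the pairs with indices $i\neq j$, we would get $f(W_i)<f(V_i)\le f(W_j)<f(V_j)\le f(W_i)$. So $m$ coefficients reject at most $m$ of the $m+1$ pairs.
\end{proof}

The second consists of two classical forms of Descartes' rule of signs~\cite[Part V, Ch.~1]{ps}.
\begin{itemize}
\item[(D1)] Let $x_i>0$ be distinct, and let $p_i$ be real polynomials of degree less than $n_i$, not all zero. Then $k\mapsto\sum_ip_i(k)x_i^k$ has at most $\sum_in_i-1$ real zeros.
\item[(D2)] A non-zero real power series that converges on $[0,R)$ has at most as many zeros in $(0,R)$, with multiplicity, as its sequence of terms has sign changes.
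\end{itemize}

The third lets us perturb a function, inside a three-parameter family, so that the perturbation changes sign at two prescribed points.

\begin{lemma}\label{lem:tan}
Let $\Omega\subset\R^3$ be an open neighborhood of $0$, and let $F_w(t)$ be smooth in $(w,t)\in\Omega\times[0,1]$. Suppose that for each $v\ne0$ the directional derivative $\partial_vF_w|_{w=0}$ has at most two zeros in $[0,1]$, with multiplicity. Then there are $0<\kappa\le K$ with the following property. For all $a,b\in[0,1]$ and either sign, some $w\in\Omega$ satisfies
\begin{align}
F_w(t)-F_0(t)=\pm(t-a)(t-b)g(t)
\end{align}
with $\kappa\le g\le K$ on $[0,1]$.
\end{lemma}
\begin{proof}
Put $R_w=F_w-F_0$. For $p=(a,b,t)\in[0,1]^3$, consider the divided differences
\begin{align}
\Phi_p(w)=\bigl(R_w[a],\,R_w[a,b],\,R_w[a,b,t]\bigr).
\end{align}
This is smooth in $(p,w)$, and $\Phi_p(0)=0$. The differential of $\Phi_p$ at $0$ is invertible, because a kernel vector would give a directional derivative with the three zeros $a,b,t$. We apply the inverse function theorem, uniformly over the compact set of $p$. It gives a ball $B\subset\Omega$ around $0$ and constants $\rho>0$, $A\ge1$ such that, for all $p$,
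\begin{align}
|w|/A\le|\Phi_p(w)|\le A|w|\qquad(w\in B),
\end{align}
and $\Phi_p(B)$ contains all vectors of length at most $\rho$.

Choose $w\in B$ with $\Phi_{(a,b,0)}(w)=(0,0,\pm\rho)$. Newton's interpolation formula gives $R_w(t)=(t-a)(t-b)R_w[a,b,t]$. Moreover, $|R_w[a,b,t]|=|\Phi_{(a,b,t)}(w)|$ lies between $\kappa=\rho/A^2$ and $K=\rho A^2$. By continuity, $R_w[a,b,t]$ keeps the sign that it has at $t=0$.
\end{proof}

\section{Main Results}

We first show that the comparability results of~\cite{hs} extend to four outputs at the price of one more coefficient.

\begin{theorem}\label{th:four}
Let $c$ be non-trivial.
\begin{enumerate}
\item For $W,V\in C_\eta^4$, we have $W\LN V$ if and only if
\[
\mu_2(W)\ge\mu_2(V)\quad\text{and}\quad\chi^2(W)\ge\chi^2(V).
\]
\item For $W,V\in C_\alpha^4$, we have $W\DG V$ if and only if
\[
\theta_{\min}(W)\le\theta_{\min}(V)\ \text{ and }\ \theta_{\max}(W)\ge\theta_{\max}(V).
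\]
\item For $W,V\in C_C^4$, we have $W\MC V$ if and only if
\[
\eta_{KL}(W)\le\eta_{KL}(V)\quad\text{and}\quad D(W)\ge D(V).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $x_1\le c\le x_2$ be the atoms of $\Theta^2$, with $x_1=x_2=c$ for the BSC. Put $b=x_1+x_2-c\in[0,1)$ and $v=(c-x_1)(x_2-c)=\mu_2-c^2$. Then
\begin{align}
1+tJ_W=\E\frac1{1-t\Theta^2}=\frac{1-bt}{(1-tx_1)(1-tx_2)}.
\end{align}
The last denominator equals $(1-ct)(1-bt)-vt^2$, so
\begin{align}\label{eq:cf}
\frac1{1+tJ_W}=1-ct-\frac{vt^2}{1-bt}.
\end{align}
Hence $W\LN V$ if and only if $\frac{v_W}{1-b_Wt}\ge\frac{v_V}{1-b_Vt}$ on $[0,1]$. After clearing denominators, this inequality is affine in $t$, so only the endpoints matter. At $t=0$ it compares $\mu_2$. At $t=1$ it compares $\chi^2$, by letting $t\to1$ in~\eqref{eq:cf}.

2) On $[0,1]$, the function $\Lambda_W$ equals $\max\{s,c\}$ outside the interval $(\theta_{\min},\theta_{\max})$. Inside, it is affine and strictly larger. Thus $\Lambda_W\ge\Lambda_V$ forces the stated inequalities. Conversely, these inequalities make the two functions agree outside the interval of $W$, and convexity of $\Lambda_V$ gives $\Lambda_V\le\Lambda_W$ inside it.

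3) Let $d_k=\mu_k(W)-\mu_k(V)$ and $T_k=\sum_{j>k}\beta_jd_j$. The capacities agree, so $T_0=0$ and $T_1=-\beta_1d_1$. By~\eqref{eq:series},
\begin{align}\label{eq:tails}
I_W-I_V=(1-t)\sum_{k\ge1}T_kt^k .
\end{align}
Both conditions are necessary: for the first let $t\to0$, and for the second use that $I_W/(1-t)\to D(W)/4$ as $t\to1$.

For sufficiency, we may assume that the two laws of $\Theta^2$ differ, say at $N\le4$ points. View $d_k$ as an exponential sum in a real variable $k$. If $0$ is one of the $N$ points, the sum has $N-1$ terms. Otherwise it has $N$ terms and vanishes at $k=0$. In both cases, (D1) leaves at most $N-2\le2$ zeros in $[1,\infty)$. If there are two, then $N=4$ and the laws share no atom. At most one of $D(W),D(V)$ is then infinite, and
\begin{align}\label{eq:sumT}
\sum_kT_k=\tfrac14\bigl(D(W)-D(V)\bigr)\ge0 .
\end{align}
We have $\sum_k\beta_kd_k=0$ and $d_1\le0$. This leaves three possible sign patterns for the non-zero terms of $(d_k)_{k\ge1}$.
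\begin{itemize}
\item For $(-,+)$, all $T_k$ are non-negative.
\item For $(+,-)$, we must have $d_1=0$, so~\eqref{eq:sumT} applies. But all $T_k$ are non-positive and not all vanish. So this case does not occur.
\item For $(-,+,-)$, again~\eqref{eq:sumT} applies. The sequence $T_k$ rises from $0$, falls, and rises to $0$. Hence there is $k_0$ with $T_k\ge0$ for $k\le k_0$ and $T_k\le0$ for $k>k_0$. This gives $\sum_kT_kt^k\ge t^{k_0}\sum_kT_k\ge0$.
\end{itemize}
By~\eqref{eq:tails}, we conclude that $I_W\ge I_V$.
\end{proof}

\begin{remark}
One coefficient is not enough for any non-trivial $c$. In the given class, let $|\Theta|$ have two distinct atoms in $(0,1)$ under $W$. Under $V$, let it have two atoms, one of them at $1$ and of small weight. By Jensen's inequality, $W$ strictly beats the BSC in the first condition of Theorem~\ref{th:four}, and hence also beats $V$ if the weight is small enough. But $V$ strictly beats $W$ in the second condition. The same mechanism explains the pair in~\cite[Remark III.3]{hs}, where $\mu_2\approx0.133$ and $0.049$, and only the second channel has $\chi^2=\infty$.
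\end{remark}

With one more output, no list of coefficients is long enough, and we can say by how much the best list fails.

\begin{theorem}\label{th:five}
Let $c$ be non-trivial. For all $n\ge5$ and $m\ge1$,
\begin{align}
\varepsilon_m^\tl(C_\eta^n)&\asymp m^{-4},\\
\varepsilon_m^\tm(C_C^n)&\asymp m^{-2},\\
\varepsilon_m^\td(C_\alpha^n)&\asymp m^{-2}.
\end{align}
Here $\asymp$ denotes an upper bound with an absolute constant and a lower bound with a positive constant depending only on $c$. In particular, no finite set of coefficients decides the order on any of these classes.
\end{theorem}
\begin{proof}
The upper bounds are proved for all of $\BIN$ in Section~\ref{sec:gen}. For the lower bounds it suffices to take $n=5$ and to construct channels for Lemma~\ref{lem:std}.

\emph{A family for the first two orders.}
Let $\Theta^2$ equal $x_1,x_2$ with probabilities $\pi_1,\pi_2$, and $0$ otherwise. The parameters range over the open set given by $0<x_1<x_2<1$, $\pi_i>0$ and $\pi_1+\pi_2<1$. Put $(\gamma_k,t_0)=(1,0)$ for the less noisy order and $(\gamma_k,t_0)=(\beta_k,1)$ for the more capable order. The series
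\begin{align}
G(t)=\sum_{k\ge1}\gamma_k\mu_kt^{k-1},\qquad\mu_k=\pi_1x_1^k+\pi_2x_2^k,
\end{align}
has radius of convergence greater than $1$, and the class is described by $G(t_0)=c$.

This equation has a solution. Indeed, $G(t_0)=\pi_1\psi(x_1)+\pi_2\psi(x_2)$, where $\psi(x)=x$ or $\psi(x)=\sum_k\beta_kx^k$. Since $\psi(1)>c$, we can choose $x_i$ with $\psi(x_i)>c$ and set $\pi_i=c/(2\psi(x_i))$. Solving for $\pi_1$, we parametrize the nearby solutions by the displacement $w\in\R^3$ of $(\pi_2,x_1,x_2)$. Define the smooth function
\begin{align}
F_w(t)=\frac{G(t)-c}{t-t_0}.
\end{align}
By~\eqref{eq:series}, we have in the two respective cases
\begin{align}\label{eq:JF}
J=c+tF,\qquad I=c(1-t)+t(1-t)F.
\end{align}
So in both cases the channel order is the pointwise order of $F$.

We check the hypothesis of Lemma~\ref{lem:tan}. Let a dot denote the derivative at $w=0$ in a non-zero direction. Then
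\begin{align}
\dot\mu_k=\sum_{i=1}^2\Bigl(\dot\pi_i+k\,\frac{\pi_i\dot x_i}{x_i}\Bigr)x_i^k
\end{align}
has at most three real zeros in $k$, by (D1). Suppose that $\dot G$ vanishes to order exactly $j\ge0$ at $t=0$. Then $k=1,\dots,j$ are among these zeros, so the remaining terms change sign at most $3-j$ times. By (D2), $\dot G$ has at most three zeros in $[0,1]$, with multiplicity. One of them is $t_0$. Hence $\dot F=\dot G/(t-t_0)$ has at most two.

\emph{The channels for the first two orders.}
With $\kappa,K$ from Lemma~\ref{lem:tan}, put $d=\frac1{4(m+1)}$ and $h=d\sqrt{\kappa/K}$. For $0\le i\le m$, let $a_i=\frac14+2id$ and $b_i=a_i+h$. The intervals $[a_i,b_i]$ lie in $[\frac14,\frac34]$ and are at least $d$ apart. Let $W_i$ and $V_i$ be the channels that the lemma provides for $a_i,b_i$ with the signs $+$ and $-$, respectively. Then
\begin{align}
F_{W_i}-F_{V_j}={}&(t-a_i)(t-b_i)g_i^+(t)\nonumber\\
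&+(t-a_j)(t-b_j)g_j^-(t),
\end{align}
where $\kappa\le g_i^+,g_j^-\le K$. Let $i\ne j$. Outside the two intervals, both terms are non-negative. Inside either of them, the sum is at least $\kappa d^2-Kh^2/4>0$. Thus $W_i\succeq_\star V_j$, and any $m$ coefficients accept some pair $(W_i,V_i)$. For this pair,
\begin{align}
F_{V_i}-F_{W_i}\ge2\kappa(t-a_i)(b_i-t)\quad\text{on }[a_i,b_i].
\end{align}
For the more capable order, evaluating~\eqref{eq:JF} at the midpoint gives $\delta_\tm(W_i,V_i)\ge\frac3{32}\kappa h^2$.

For the less noisy order, let $S$ be uniform on $a=\sqrt{a_i}$ and $b=\sqrt{b_i}$. Then $a\ge\frac12$ and $b-a\ge h/2$. By~\eqref{eq:JF}, we have $J_{V_i}-J_{W_i}\ge\frac\kappa2(s-a)(b-s)$ on $[a,b]$. There, $\tau(s)=\frac12\min\{s-a,b-s\}$, and~\eqref{eq:tent} yields
\begin{align}
\delta_\tl(W_i,V_i)\ge\frac{5\kappa}{384}(b-a)^4\ge\frac{5\kappa}{384}\Bigl(\frac h2\Bigr)^4 .
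\end{align}
As $\kappa$ and $K$ depend only on $c$, both lower bounds follow.

\emph{Degradability.}
Put $\sigma=\min\{c,1-c\}$ and
\begin{align}
\Gamma(s)=c+(1-c)s-\sigma s(1-s).
\end{align}
On $[0,1]$, this is convex with slopes in $[0,1]$. It satisfies $\Gamma(0)=c$ and $\Gamma(1)=1$, so $\Gamma(s)\ge\max\{c,s\}$. Now let $h=\frac1{m+2}$ and $u_i=(i+1)h$ for $0\le i\le m$. The secant of $\Gamma$ through $u_j\pm h$ is
\begin{align}
\ell_j(s)=\Gamma(s)+\sigma\bigl(h^2-(s-u_j)^2\bigr).
\end{align}
Its slope lies in $[0,1]$, and $\ell_j(0)\le c$, $\ell_j(1)\le1$. Let $\Lambda_{W_i}$ be the even function that interpolates $\Gamma$ linearly between $0,u_i,1$ and equals $|s|$ for $|s|\ge1$. Let
\begin{align}
\Lambda_{V_j}(s)=\max\{c,\ \ell_j(|s|),\ |s|\}.
\end{align}
By Observation~\ref{ob:basic}, these define channels in $C_\alpha^5$. For $i\ne j$, we have $\Lambda_{V_j}\le\Lambda_{W_i}$ at $0,u_i,1$, and hence everywhere by convexity of $\Lambda_{V_j}$. On the other hand, $\Lambda_{V_i}(u_i)-\Lambda_{W_i}(u_i)=\sigma h^2$. Lemma~\ref{lem:std} gives $\varepsilon_m^\td(C_\alpha^5)\ge\sigma h^2/2$.
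\end{proof}

\section{Extension to general binary channels}\label{sec:gen}

The extremality of the BSC is lost for asymmetric channels~\cite[Section IV]{hs}. The rates of Theorem~\ref{th:five}, however, persist. For the first two orders they are attained by mutual informations at fixed input distributions.

\begin{proposition}\label{prop:upper}
There is an absolute constant $A$ such that, for all $m\ge1$,
\begin{align}
\varepsilon_m^\tm(\BIN)\le\frac{\pi^2}{(m+1)^2},\qquad\varepsilon_m^\tl(\BIN)\le\frac A{m^4}.
\end{align}
\end{proposition}
\begin{proof}
\emph{More capable order.} Let $h=\frac\pi{m+1}$ and take the coefficients $I_W(\cos ih)$ for $1\le i\le m$. If $(W,V)$ is accepted, then $I_W\ge I_V$ at the nodes $\cos ih$ for $0\le i\le m+1$. Given $s$, let $S$ have mean $s$ and be supported on two adjacent nodes $a<b$. By concavity, $I_W(s)\ge\E I_W(S)\ge\E I_V(S)$. Observation~\ref{ob:basic} then gives
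\begin{align}
I_V(s)-I_W(s)\le\int_a^b\frac{\tau(r)}{1-r^2}\,dr .
\end{align}
Substitute $r=\cos\omega$. We have $\tau(r)\le b-r\le h\sin\omega$ for $r\ge0$, and $\tau(r)\le r-a\le h\sin\omega$ for $r\le0$. So the integral is at most $h^2$.

\emph{Less noisy order.} Let $M=\lceil m/2\rceil$ and take the nodes
\begin{align}
s_i=\operatorname{sign}(i)\bigl(1-(1-|i|/M)^4\bigr),\qquad|i|\le M.
\end{align}
They cut $[-1,1]$ into closed cells. A cell has \emph{rank} $r$ if $1-|s|$ runs from $((r-1)/M)^4$ to $(r/M)^4$ on it. Its length is at most $4r^3/M^4$, and the ranks of adjacent cells differ by at most one. For $|i|<M$, let $\phi_i$ be the function that is affine on each cell, equals $1$ at $s_i$, and vanishes at the other nodes. We use the $2M-1\le m$ coefficients $\int\phi_iJ_W$. By~\eqref{eq:tent}, each is a positive multiple of $I(U:Y)$ for a fixed $P_{UX}$.

Let $(W,V)$ be accepted and put $\Delta=J_V-J_W$, so that $\int\phi_i\Delta\le0$ for all $i$. A finitely supported law is a mixture of laws with the same mean and at most two atoms. By~\eqref{eq:tent}, it therefore suffices to bound $\int\tau\Delta$ for a tent $\tau$ on an interval $[a,b]$ with peak at $\bar s$. Define
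\begin{align}
\tilde\tau=\sum_{i:\ [s_{i-1},s_{i+1}]\subset[a,b]}\tau(s_i)\phi_i,\qquad e=\tau-\tilde\tau .
\end{align}
Then $\int\tau\Delta\le\int e\Delta$. The remainder $e$ has three properties.
\begin{itemize}
\item We have $0\le e\le\tau$. On cells inside $[a,b]$ this follows from concavity of $\tau$, and on all other cells $\tilde\tau=0$.
\item It vanishes on a cell unless that cell or an adjacent one contains $a$, $\bar s$ or $b$. So it is non-zero on at most $12$ cells.
\item On a cell of rank $r$, we have $e\le8(r+1)^3/M^4$. Indeed, $\tau$ is $1$-Lipschitz, so it differs from its linear interpolant by at most the length of the cell. At a node omitted from the sum, $\tau$ is at most the length of a cell adjacent to that node.
\end{itemize}
It remains to show that each cell contributes at most $O(M^{-4})$ to $\int e\Delta$. On a cell of rank $r\le3$, we have $e\Delta\le\tau J_V\le1$, and the length is at most $81/M^4$.

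A cell of rank $r\ge4$ has two further cells on each side. Each of these two pairs is the support of some $\phi_i$, and so contains a point where $\Delta\le0$. Call these points $s'<s''$. Then $s''-s'\le20(r+2)^3/M^4$, and $1-|s|\ge((r-3)/M)^4$ between them. Observation~\ref{ob:basic} gives $|\Delta''|=O(M^{12}r^{-12})$ on $[s',s'']$. Hence, on our cell,
\begin{align}
\Delta\le\tfrac18(s''-s')^2\max_{[s',s'']}|\Delta''|=O(M^4r^{-6}).
\end{align}
Both $e$ and the length of the cell are $O(r^3M^{-4})$. So the contribution is at most $O(M^{-4})$, with an absolute constant.
\end{proof}

For degradability, the upper and the lower bound can be made to coincide for every $m$.

\begin{theorem}\label{th:exact}
For all $m\ge1$,
\begin{align}
\varepsilon_m^\td(\BIN)&=(m+\sqrt2)^{-2},\\
\varepsilon_m^\td(\BISO)&=(2m+\sqrt2)^{-2}.
\end{align}
The values are unchanged if we allow only three outputs in the first case, and only four in the second.
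\end{theorem}
\begin{proof}
Let $h=2/(m+\sqrt2)$, so that $mh=2-\sqrt2h$. We show that the first value is $h^2/4$.

\emph{Upper bound.} We use the Moreau envelopes
\begin{align}\label{eq:moreau}
f_z(W)=\min_{s\in\R}\bigl[\Lambda_W(s)+\tfrac12(s-z)^2\bigr],
\end{align}
which are clearly coefficients. The idea is that of Dudley's approximation of a convex body through its nearest points to an outer net~\cite{dudley}. Let $z$ run over the midpoints of the $m$ intervals of length $2h$ that tile $[-mh,mh]$.

Suppose that $(W,V)$ is accepted. Let $\Lambda_V-\Lambda_W$ attain its maximum $\epsilon$ at $u\in[-1,1]$, and let $r\in[-1,1]$ be a subgradient of $\Lambda_V$ at $u$. Bounding $\Lambda_V$ by its supporting line, and choosing $s=u$ for $W$, we get
\begin{align}
f_z(V)&\ge\Lambda_V(u)+r(z-u)-\tfrac12r^2,\\
f_z(W)&\le\Lambda_W(u)+\tfrac12(z-u)^2 .
\end{align}
Thus $\epsilon\le\frac12(z-u-r)^2$ for each chosen $z$. If $|u+r|\le mh$, this gives $\epsilon\le h^2/2$. If $u+r>mh$, we use $\Lambda_W(u)\ge u$ and $1=\Lambda_V(1)\ge\Lambda_V(u)+r(1-u)$ to get
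\begin{align}
\epsilon\le(1-u)(1-r)\le\tfrac14(2-u-r)^2\le h^2/2 .
\end{align}
The case $u+r<-mh$ is symmetric. Hence $\delta_\td(W,V)=\epsilon/2\le h^2/4$.

\emph{Lower bound.} For $0\le i\le m$, let $u_i=(i-\frac m2)h$, so that $1-|u_i|\ge h/\sqrt2$. Put
\begin{align}
\Gamma(s)&=\tfrac12(1+s^2)-\tfrac14h^2,\\
\ell_j(s)&=\Gamma(s)+\tfrac12\bigl(h^2-(s-u_j)^2\bigr).
\end{align}
Then $\ell_j$ is affine with slope $u_j$. The bound on $|u_i|$ gives $|u_i|\le\Gamma(u_i)\le1$ and $\ell_j(\pm1)\le1$. On $[-1,1]$, let $\Lambda_{W_i}$ be the polygon with vertices $(-1,1)$, $(u_i,\Gamma(u_i))$ and $(1,1)$. Let $\Lambda_{V_j}=\max\{|s|,\ell_j(s)\}$. By Observation~\ref{ob:basic}, these define channels with at most three and two outputs, respectively. For $i\ne j$, we have $\Lambda_{V_j}\le\Lambda_{W_i}$ at the three vertices, so $W_i\DG V_j$. Since $\Lambda_{V_i}(u_i)-\Lambda_{W_i}(u_i)=h^2/2$, Lemma~\ref{lem:std} gives the lower bound $h^2/4$.

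\emph{BISO channels.} Run both arguments with $2m$ in place of $m$. In the upper bound, $f_z=f_{-z}$ on $\BISO$, so only $m$ coefficients are needed. In the lower bound, keep the $m+1$ nodes $u_i\ge0$. Add the vertex $(-u_i,\Gamma(u_i))$ to $\Lambda_{W_i}$, and replace $\ell_j(s)$ by $\ell_j(|s|)$. The resulting functions are even and convex with at most four kinks, and the comparisons at the vertices are unchanged.
\end{proof}

\section{Applications}

We close with consequences for secrecy and for two common ways of comparing channels.

\subsection{Wiretap channels}

Let the legitimate receiver observe $V$ and the eavesdropper observe $W$. The secrecy capacity is then $\delta_\tl(W,V)$~\cite{ck}. For $W,V\in C_\eta^4$, Theorem~\ref{th:four} shows that it is positive if and only if $\mu_2(V)>\mu_2(W)$ or $\chi^2(V)>\chi^2(W)$.

More generally, suppose that we want a fixed list of figures of merit such that a lead of the receiver in any one of them proves that secret communication is possible. Such figures are exactly the coefficients of the less noisy order. By Theorem~\ref{th:five}, a list that detects every pair of secrecy capacity above a small $\delta$ needs order $\delta^{-1/4}$ entries, already on $C_\eta^5$. By Proposition~\ref{prop:upper}, this many suffice for all binary input channels.

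\subsection{Channel $f$-divergences}

The usual coefficients for degradability are the divergences $D_f(W(\cdot|0)\|W(\cdot|1))$ with $f$ convex. Each value $\Lambda_W(s)$ is one of them, up to an additive constant. Since $\Lambda_V-\Lambda_W$ is $2$-Lipschitz and vanishes at $\pm1$, taking $m$ equally spaced values of $s$ gives error at most $1/(m+1)$ on $\BIN$. No choice of divergences improves this order. They are therefore quadratically worse than the coefficients~\eqref{eq:moreau}.

\begin{proposition}
Any $m$ $f$-divergences accept a pair of BISO channels with equal Dobrushin coefficient, at most eight outputs, and $\delta_\td(W,V)\ge\frac1{64(3m+2)}$.
\end{proposition}
\begin{proof}
On BISO channels with $\theta_{\max}<1$, an $f$-divergence equals $\E g(|\Theta|)$ for the convex function
\begin{align}
g(\theta)=\tfrac{1-\theta}2f\bigl(\tfrac{1+\theta}{1-\theta}\bigr)+\tfrac{1+\theta}2f\bigl(\tfrac{1-\theta}{1+\theta}\bigr).
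\end{align}
Consider the Jensen gap
\begin{align}
j_g(u,h)&=\tfrac12\bigl(g(u-h)+g(u+h)\bigr)-g(u)\nonumber\\
&=\tfrac12\int(h-|s-u|)_+\,dg'(s).
\end{align}
Let $h=\frac1{4(3m+2)}$ and $u_i=\frac38+ih$ for $1\le i\le3m+1$. Then $\sum_i(h-|s-u_i|)_+\le8h(\frac14-|s-\frac12|)_+$, and hence $\sum_ij_g(u_i,h)\le8h\,j_g(\frac12,\frac14)$. So each $g$ violates
\begin{align}\label{eq:good}
j_g(u_i,h)\le2h\,j_g(\tfrac12,\tfrac14)
\end{align}
for at most three indices. Some $u=u_i$ therefore satisfies~\eqref{eq:good} for all $m$ divergences.

Start from the law of $|\Theta|$ with mass $\frac12$ at $u$ and mass $\frac12$ at $\frac12$. To obtain $V$, split the first mass evenly between $u\pm h$. To obtain $W$, instead split a fraction $2h$ of the second mass evenly between $\frac14$ and $\frac34$. Both operations preserve $\E|\Theta|$, and $(W,V)$ is accepted by~\eqref{eq:good}. For $g=\max\{u,\cdot\}$, we have $j_g(u,h)=h/2$ and $j_g(\frac12,\frac14)\le\frac18$. Thus $\Lambda_V(u)-\Lambda_W(u)\ge h/8$.
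\end{proof}

\subsection{Relative contraction}

The relation $W\LN V$ says that the KL divergence between two output distributions is never larger under $V$ than under $W$~\cite{km,mp}. One might hope that finitely many coefficients guarantee this at least up to a constant factor. They do not.

\begin{proposition}
Let $0<c<1$ and $A\ge1$. Any finite set of coefficients for the less noisy order on $C_\eta^5$ accepts a pair $(W,V)$ for which some inputs $P_X,Q_X$ satisfy
\begin{align}
D(V\circ P_X\|V\circ Q_X)>A\,D(W\circ P_X\|W\circ Q_X).
\end{align}
\end{proposition}
\begin{proof}
For biases $s'\to s$, the ratio of the two divergences tends to $J_V(s)/J_W(s)$. So it suffices to make this ratio exceed $A$. With $w=t/(1-t)$, we have
\begin{align}
J=c+wH(w),\qquad H(w)=\E\frac{\Theta^4}{1+w(1-\Theta^2)} .
\end{align}
Let $m$ be the number of coefficients. Put $K=9A$, $x=\frac{1+c}2$, $\gamma=\frac{c(1-x)}2$ and $\epsilon_i=\epsilon_0(\gamma/K)^i$ for $0\le i\le m$.

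Under $W_i$, let $\Theta^2$ equal $1$ and $1-\epsilon_i$ with probabilities $\epsilon_i$ and $\frac{c-\epsilon_i}{1-\epsilon_i}$. Under $V_j$, let it equal $1-\epsilon_j^2$ and $x$ with probabilities $\frac{K\epsilon_j}{1-\epsilon_j^2}$ and $\frac{c-K\epsilon_j}x$. The remaining mass is at $0$. For small $\epsilon_0>0$, these are channels in $C_\eta^5$, and we have $\epsilon_0\le1-x$, $K\epsilon_0\le\gamma$ and $(c-\epsilon_0)(1-\epsilon_0)\ge cx+\gamma$. It follows that
\begin{align}
H_{W_i}-H_{V_j}\ge\epsilon_i+\frac\gamma{1+w\epsilon_i}-\frac{K\epsilon_j}{1+w\epsilon_j^2}.
\end{align}
For $j>i$, the first term dominates the last, since $K\epsilon_j\le\epsilon_i$. For $j<i$, the second term does, since $K\epsilon_j\le\gamma$ and $K\epsilon_i\le\gamma\epsilon_j$. By Lemma~\ref{lem:std}, some pair $(W_i,V_i)$ is accepted. At $w=\epsilon_i^{-2}$, we have $J_{W_i}\le3/\epsilon_i$ and $J_{V_i}\ge K(1-\epsilon_i^2)/(2\epsilon_i)>K/(3\epsilon_i)$. The ratio exceeds $K/9=A$.
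\end{proof}

\end{document}
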